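# No Branch Escapes the Logarithm: Sharp Worst-Case Conditioning of Single-Qubit Re-Uploading Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A single qubit with $E$ re-uploading layers can realise a function on many quantum signal processing (QSP) branches. Poppel et al. (2026) found that training succeeds on the extreme ones, and left open whether the conditioning there is bounded independently of $E$. We show that it is not, that no other branch repairs it in general, and we find the exact order of the loss.

Fix $0<F<1$ and consider targets of degree at most $E$ and supremum norm at most $F$. For the worst target and its best single-qubit realisation, the smallest singular value of the Jacobian is $\Theta(1/\log E)$. With two qubits, every target has a realisation at which it is at least $2(1-F)$. In gauge-fixed coordinates, the corresponding single-qubit condition number is $\Theta(\log^2E)$. In the same coordinates, the worst gate control on extreme branches is $\Theta(1/\log^2E)$, and the worst private fraction of the top Fourier coefficient there is $\Theta(1/\log E)$. The implied constants depend on $F$. The results concern Jacobians at exact realisations, not training trajectories.

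## 1 Introduction

A single-qubit re-uploading circuit and its two-qubit counterpart represent the same trigonometric polynomials, but the single qubit is much harder to train. Poppel et al. (2026) trace the difference to the QSP branch, the choice of roots by which the circuit factorises $(1\pm f)/2$. In their experiments random starts stall on balanced branches, while starts on an extreme branch converge quickly.

Their analysis of the extreme branches has one unproved step. They bound the *private fraction* of the top coefficient below by a readout factor times the *gate control*, the inverse condition number of the map from gates to states. They prove that the readout factor is bounded below independently of $E$. For gate control they measure at least $0.72$ on random targets up to $E=128$, and they list a uniform bound as an open inequality. Such a bound would mean that a good branch removes all dependence on depth.

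We determine how much of this is true. There are three contributions, each for a fixed amplitude bound $F<1$.

1. On every extreme branch, the gauge-fixed singular values lie between $c/\log E$ and $C\log E$, and the gauge-fixed private fraction is at least $c/\log E$ (Theorem 4.1).
2. None of these orders can be improved (Theorems 5.3 and 5.4). The loss of conditioning occurs for one target on *all* of its branches at once. The reason is that, for targets of low degree, every non-extreme branch is far worse than the extreme ones (Proposition 5.2).
3. A second qubit removes the loss in the smallest singular value (Proposition 6.1). The two architectures therefore differ even when each is given its best realisation.

## 2 Related work

*Landscapes of QSP.* Wang, Dong and Lin (2022) prove strong convexity near the maximal solution of symmetric QSP for targets of norm $O(1/E)$. Dong et al. (2024) obtain degree-independent stability when the coefficients are small in $\ell^1$; Lemma A.6 is a simple form of their argument. Poppel et al. (2026) bound gate control when the total flip probability of the middle gates is $O(1/E)$. None of these conditions covers all targets of a fixed amplitude.

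*Nonlinear Fourier analysis.* QSP is the $\mathrm{SU}(2)$ nonlinear Fourier transform (Alexis, Mnatsakanyan and Thiele, 2024). For outer data with a margin, Alexis, Lin et al. (2024) prove an $L^2\to\ell^\infty$ Lipschitz bound for the inverse, which gives $O(\sqrt E)$ in $\ell^2$. Ni et al. (2025) and Ni and Ying (2026) prove error bounds polynomial in the length for inversion algorithms. Alexis, Mnatsakanyan and Oganesyan (2026, Theorem 3) show that no $L^2\to\ell^2$ Lipschitz bound holds uniformly over outer data. Their statement fixes no margin and gives no rate. Corollary 5.5 gives the exact order for every fixed margin.

*Borrowed ideas.* Staircases of wave packets that accumulate a logarithm appear in Muscalu, Tao and Thiele (2003). The amplitude-dependent logarithmic phase is familiar from the nonlinear Schrödinger equation (Zakharov and Manakov, 1976). Lemma A.4 is a finite squared-eigenfunction expansion in the tradition of Kaup (1976), derived from the Riemann–Hilbert equations used by Alexis, Lin et al. (2024). Controlling a recursion by evaluating it inside the disc, as in Lemma A.1, parallels the entropy method of Bessonov and Denisov (2021). The dyadic summation in Lemma A.2 builds on the Rademacher–Menshov argument.

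## 3 Setting

Throughout, $E\ge2$ and $0<F<1$. The positive constants $c,C$ depend only on $F$ unless stated otherwise. We write $w=e^{ix}$, $\langle u\rangle=\int u\,\frac{dx}{2\pi}$ and $\|u\|_2^2=\langle|u|^2\rangle$. Let $\mathcal F$ be the set of real trigonometric polynomials of degree at most $E$ with $\|f\|_\infty\le F$, and let $c_E$ be the coefficient of $w^E$ in $f$.

**Circuits.** In the eigenbasis of the encoding, and up to a global phase, the *serial circuit* is
$$U=W_E\Lambda W_{E-1}\cdots\Lambda W_0,\qquad \Lambda=\operatorname{diag}(1,w),\quad W_l\in\mathrm{SU}(2).$$
Its state is $\psi=Ue_1=(a,b)^\top$, and it *realises* $f=|a|^2-|b|^2$. With $p^\#(w)=w^E\overline{p(1/\bar w)}$, the second column of $U$ is $(-b^\#,a^\#)^\top$. Every pair of polynomials of degree at most $E$ with $|a|^2+|b|^2=1$ on the circle is such a state (Motlagh and Wiebe, 2024, Theorem 3).

**Branches.** A polynomial is *zero-free* if it has no zero in the closed unit disc. A realisation of $f\in\mathcal F$ is *extreme* if one of $a,a^\#$ and one of $b,b^\#$ are zero-free. For $c_E\ne0$ this is the definition of Poppel et al. By the Fejér–Riesz theorem, every $f\in\mathcal F$ has extreme realisations.

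**Jacobians.** A variation of the gates is $\delta W_l=W_lA_l$ with $A_l\in\mathfrak{su}(2)$. Its norm is that of the Pauli coordinates, $\|A\|^2=\frac12\sum_l\operatorname{tr}A_l^*A_l$. Define $JA=\delta f$ and $DA=\delta\psi$, with $L^2$ norms on the outputs. Then $J$ is the Parseval-weighted coefficient Jacobian, and $\sigma_{\min}(J)$ is its $(2E+1)$-th singular value.

The gauge-fixed coordinates $S$ of Poppel et al. leave $A_0$ free and take
$$A_l=\begin{pmatrix}0&\xi_l\\-\bar\xi_l&0\end{pmatrix}\tag{1}$$
for $l\ge1$. Write $J_S,D_S$ for the restrictions to $S$, and $\kappa=\sigma_{\min}/\sigma_{\max}$. Note that $\sigma_{\min}(J_S)\le\sigma_{\min}(J)$. The *gate control* is $\kappa(D_S)$, taken over all $2E+3$ singular values.

Let $J_{\rm top}$ consist of the two rows of $J_S$ for $c_E$, and let $P$ project onto the variations in $S$ that change no lower coefficient. The *private fraction* is $\rho_S=\|J_{\rm top}P\|_{\rm Fro}/\|J_{\rm top}\|_{\rm Fro}$.

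**Symmetries.** Put $\Gamma=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $R(\theta)=e^{\theta\Gamma}$. The map $U\mapsto\Gamma U\Gamma^{-1}$ changes only the end gates and sends $(a,b)$ to $(a^\#,b^\#)$. *Gauge rotations* move a diagonal element of $\mathrm{SU}(2)$ through a factor $\Lambda$, or apply one at either end of $U$. Both operations preserve $f$ and act isometrically on the variations and on $S$. They therefore preserve all the quantities above.

## 4 Extreme branches lose at most a logarithm

**Theorem 4.1 (Conditioning on extreme branches).** *At every extreme realisation of every $f\in\mathcal F$, all singular values of $D_S$ and of $J_S$ lie in $[c/\log E,\ C\log E]$. Moreover $\rho_S\ge c/\log E$.*

*Proof sketch.* At a fixed input, the partial products of the circuit trace a path on the Bloch sphere. A lower bound on $|a|$ in the disc bounds the squared increments of this path at every scale. The columns of $D_S$ are quadratic in a lift of the path to $\mathbb C^2$. Summing over scales, with the phase of the lift treated separately, gives $\|D_S\|\le C\log E$. An exact formula expresses $D_S^{-1}$ through the same quadratic terms. Full proof: Appendices A.1 and A.2.

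## 5 No branch does better

### 5.1 A staircase of frequencies

The hard circuits consist of $M$ consecutive blocks, of which the $k$-th flips the qubit essentially only in the $k$-th of $M$ adjacent input windows. Raising the amplitude of block $j$ shifts the phase in window $k$ by an amount proportional to $1/|k-j|$. These shifts all have the same sign, so they add up to a logarithm.

**Proposition 5.1 (Staircase).** *There is an absolute $t_0>0$ with the following property. For each $M$ there is a smooth family $B(t,\vartheta)$, $0<t<t_0$, $\vartheta\in\mathbb R$, of products of $N=2M^3$ factors $\Lambda R(-\theta_i)$ with real $\theta_i$. Write $Be_1=(\mathsf a,\mathsf b)^\top$. For $M\ge M_0(t)$, with absolute constants:*

1. *$\mathsf a$ is zero-free, $\|\mathsf a-1\|_2\le Ct^2$ and $\|\mathsf b\|_\infty\le2t$.*
2. *$\|\partial_\vartheta\mathsf a\|_\infty\le t^2$, $\|\partial_\vartheta\mathsf b\|_\infty\le2t$ and $\|\partial_\vartheta\mathsf b\|_2\ge ct$.*
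3. *Variations of the two parameters satisfy $\|\delta\theta\|^2\asymp(\delta t)^2+t^2(\delta\vartheta)^2$.*
4. *For a number $\ell\asymp t\log M$, we have $\|(\partial_t+\ell\,\partial_\vartheta)(\mathsf a,\mathsf b)\|_2\le C$.*

The proof is in Appendix A.3. For fixed $t$, the direction $\partial_t$ moves the gates by $O(1)$ and the state by order $\log M$. The direction $\partial_t+\ell\partial_\vartheta$ does the opposite.

### 5.2 The other branches

**Proposition 5.2 (Non-extreme branches).** *Let $f\in\mathcal F$ have degree at most $N$, where $1\le N\le E$. Every non-extreme realisation of $f$ satisfies*
$$\sigma_{\min}(J)\le6\sqrt{E+1}\;F^{(E-N)/(2N)}.$$

*Proof.* For $p=a$ or $p=b$, both $p$ and $p^\#$ have a zero in the closed disc. We have $pp^\#=w^E(1\pm f)/2$, and $|w^Nf(w)|\le F$ in the disc by the maximum principle. Hence both zeros lie in the smaller disc $|w|^N\le F$, where
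$$|pp^\#|\le|w|^{E-N}\le F^{(E-N)/N}.$$
On the segment joining the two zeros there is a point $w_0$ with $|p(w_0)|=|p^\#(w_0)|\le F^{(E-N)/(2N)}$.

Every variation satisfies $|\delta p|,|\delta p^\#|\le\sum_l\|A_l\|\le\sqrt{E+1}\,\|A\|$ on the circle, and so in the disc. Differentiating $pp^\#$ gives
$$|(w^E\delta f)(w_0)|\le4\sqrt{E+1}\,F^{(E-N)/(2N)}\|A\|.$$
For one of the unit vectors $\delta f=\sqrt2\cos Ex$ and $\delta f=\sqrt2\sin Ex$, the left side is $|w_0^{2E}\pm1|/\sqrt2\ge1/\sqrt2$. If $\sigma_{\min}(J)>0$, this vector has a preimage of norm at most $1/\sigma_{\min}(J)$. ∎

One misplaced root suffices for this bound. Placing a staircase of length $N\ll E$ in a circuit of depth $E$ therefore leaves no good branch.

**Theorem 5.3 (A target that is hard on every branch).** *For every $E$ there is a nonempty open set of targets $f\in\mathcal F$ such that every serial realisation of $f$ satisfies*
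$$\sigma_{\min}(J)\le\frac C{\log E},\qquad\kappa(J_S)\le\frac C{\log^2E},$$
*and every extreme realisation satisfies $\kappa(D_S)\le C/\log^2E$.*

The proof is in Appendix A.4. Being open, the set contains targets with $c_E\neq0$. Together with Theorem 4.1,
$$\inf_{f\in\mathcal F}\ \max_{U\text{ realises }f}\sigma_{\min}(J)\asymp\frac1{\log E},\qquad \inf_{f\in\mathcal F}\ \max_{U\text{ realises }f}\kappa(J_S)\asymp\frac1{\log^2E}.\tag{2}$$

### 5.3 The private fraction

Poor gate control does not by itself force a small private fraction, since the badly controlled directions might have nothing to do with $c_E$. A second construction couples them to it.

**Theorem 5.4 (The private fraction is not bounded below).** *For every $E$ there is an extreme realisation of some $f\in\mathcal F$ with $c_E\ne0$ and $\rho_S\le C/\log E$.*

*Proof sketch.* An explicit skew form satisfies $|\Omega_f(JA,JA')|\le C\|A\|\|A'\|$ for $A,A'\in S$. We combine two staircases with a component that mirrors their phase derivatives below frequency $E$. Every pure change of $c_E$ then pairs logarithmically strongly with the amplitude variation of one staircase. It therefore needs a gate variation of logarithmic size. Full proof: Appendix A.5.

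### 5.4 The inverse nonlinear Fourier transform

For gates $W_l=(1+|\gamma_l|^2)^{-1/2}\begin{pmatrix}1&\gamma_l\\-\bar\gamma_l&1\end{pmatrix}$, the map $\gamma\mapsto(a,b)$ is the $\mathrm{SU}(2)$ nonlinear Fourier transform, up to conventions. It is a bijection onto the states with $a(0)>0$ (Ni et al., 2025, Lemmas 2.1 and 2.2). Let $\gamma(b)$ be the preimage for which $a$ is zero-free.

**Corollary 5.5.** *On the polynomials $b$ of degree at most $E$ with $\|b\|_\infty\le F$, the best $L^2\to\ell^2$ Lipschitz constant of $b\mapsto\gamma(b)$ is $\Theta(\log E)$.*

The proof is in Appendix A.6.

## 6 A second qubit removes the loss

The two-qubit control of Poppel et al. acts on $\mathbb C^2\oplus\mathbb C^2$, with encoding $\Lambda\oplus\Lambda$ and gates in $\mathrm{SU}(4)$. After a fixed unitary is absorbed into the last gate, its readout is $Z\oplus Z$. The norm of its Pauli coordinates is $\|A\|^2=\frac14\sum_l\operatorname{tr}A_l^*A_l$.

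**Proposition 6.1.** *Every $f\in\mathcal F$ has a two-qubit realisation with $\sigma_{\min}(J)\ge2(1-F)$.*

*Proof.* Let the first gate begin by preparing $\sqrt F\,e_1\oplus\sqrt{1-F}\,e_1$. Run any serial realisation of $f/F$ on the first summand. On the second run $R(\pi/4)\Lambda^E$, which realises zero. The output is $f$.

Vary only the second summand, as in (1) for $l=0,\dots,E$, with $\xi_E$ real. Then
$$\|A\|^2=\tfrac12\|\xi\|^2,\qquad\delta f=-2(1-F)\operatorname{Re}\sum_l\bar\xi_lw^{E-l}.$$
Every real trigonometric polynomial of degree at most $E$ arises in this way, and $\|\delta f\|_2^2\ge2(1-F)^2\|\xi\|^2=4(1-F)^2\|A\|^2$. ∎

## 7 Discussion and limitations

The two-qubit circuit can hold the function in one subspace and supply the derivatives from another. The single qubit must use the same gates for both, and (2) gives the worst-case price. For gradient flow on $\frac12\|f-f^*\|_2^2$, linearised at an exact fit, the slowest mode of the residual decays at rate $\sigma_{\min}(J)^2$. For the targets of Theorem 5.3, this rate is $O(1/\log^2E)$ at every single-qubit global minimiser.

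*Limitations.* The examples are structured and the loss grows slowly, so they do not conflict with measurements on random targets at $E\le128$. We have not optimised the dependence on $F$. The statements on condition numbers and on the private fraction use the coordinates $S$, while those on $\sigma_{\min}(J)$ use all Pauli coordinates. Proposition 5.2 is informative only when $N\ll E$. Proposition 6.1 bounds the smallest singular value only, and does not show that training finds that realisation.

## 8 Conclusion

At fixed amplitude, the depth-independent bounds on gate control and on the private fraction sought by Poppel et al. fail by exactly $\log^2E$ and $\log E$. Their recommendation nevertheless holds in a precise sense: up to constants, no choice of single-qubit realisations has better worst-case conditioning, as measured in (2), than the extreme branches. A second qubit does better than every such choice in the smallest singular value.

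## Appendix A: Proofs

Write $U=T_lQ_l$, with $T_l=W_E\Lambda\cdots\Lambda W_l$, $Q_l=\Lambda W_{l-1}\cdots\Lambda W_0$ and $Q_0=I$. Then
$$\delta U=\sum_lT_lA_lQ_l.\tag{3}$$
On the circle put $g_l=Q_l^*e_1$. For unit vectors let $d(u,v)=\sqrt{1-|u^*v|^2}=\|uu^*-vv^*\|$, which satisfies the triangle inequality.

For real $u$ let $\mathcal Hu=\hat u(0)+2\sum_{m>0}\hat u(m)w^m=u+i\tilde u$. The conjugate function satisfies $\|\tilde u\|_2\le\|u\|_2$ and $\langle v\tilde u\rangle=-\langle\tilde vu\rangle$.

In Lemmas A.1, A.3 and A.4 we assume $|a|\ge\eta>0$ on the closed disc, and constants depend only on $\eta$.

### A.1 A Bessel inequality for the partial products

**Lemma A.1 (Flips at every scale).** *For $|w|=1$ and $m\ge1$, we have $\sum_{l=0}^{E-m}d(g_l,g_{l+m})^2\le8m/\eta^2$.*

*Proof.* Let $w'=\frac m{m+1}w$, $\phi_l=Q_l(w')e_1$ and $s_l=|(\phi_l)_2|$, so that $s_0=0$. The recursion $\phi_{l+1}=\Lambda(w')W_l\phi_l$ gives
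$$\|\phi_l\|^2-\|\phi_{l+1}\|^2=\big((1+\tfrac1m)^2-1\big)s_{l+1}^2,\qquad\|\phi_{l+1}-\Lambda(w)W_l\phi_l\|=\frac{s_{l+1}}m.$$
The first identity yields $\sum s_l^2\le m/2$ and $\|\phi_l\|\ge\|\psi(w')\|\ge\eta$.

The unitary $V=Q_{l+m}(w)Q_l(w)^*$ has $|V_{21}|=d(g_l,g_{l+m})$. By the second identity, $\|\phi_{l+m}-V\phi_l\|\le\frac1m\sum_{k=1}^ms_{l+k}$. Taking second components and using $\eta\le|(\phi_l)_1|+s_l$ gives
$$\eta|V_{21}|\le2s_l+s_{l+m}+\frac1m\sum_{k=1}^ms_{l+k}.$$
As a sequence in $l$, the right side has $\ell^2$ norm at most $4\sqrt{m/2}$. ∎

For scalars $u_0,\dots,u_E$, extended by zero, and an integer interval $I$, let $u[I]$ be the largest modulus of a sum of $u_l$ over a subinterval of $I$. Put
$$L=\lceil\log_2(E+1)\rceil,\qquad\mathsf U_j^2=\sum_ku\big[[k2^j,(k+1)2^j)\big]^2.$$

**Lemma A.2 (Summation along a path).** *Let $g_0,\dots,g_E\in\mathbb C^2$ be any unit vectors with $g_l^*g_{l+1}\ge0$. Suppose that $\sum_ld(g_l,g_{l+m})^2\le Km$ for all $m\ge 1$, where $K\ge1$. Then, with an absolute constant,*
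$$\Big\|\sum_lu_l\,g_lg_l^\top\Big\|\le CK\Big(L\,\mathsf U_L+\sum_{j=0}^L\mathsf U_j\Big).$$

*Proof.* Write $d_{pq}=d(g_p,g_q)$. For an interval $I$ put
$$\mathcal E(I)=\sum_{p<q\in I}\frac{d_{pq}^2}{(q-p)^2},\qquad o(I)^2=\frac1{|I|^2}\sum_{p,q\in I}d_{pq}^2.$$

*Step 1: pieces.* The hypothesis gives $\mathcal E([0,E])\le K\sum_{m\le E}1/m\le KL$. Cut $[0,E]$ from left to right into maximal intervals with $\mathcal E\le1$, called pieces. Each piece but the last has energy above $1$ once the next point is added. These enlarged pieces share no pair, so there are at most $1+KL$ pieces.

*Step 2: trees.* For a piece $\mathcal P$ let $h=\lceil\log_2|\mathcal P|\rceil$ and $\mathcal T_h=\{\mathcal P\}$. Obtain $\mathcal T_{j-1}$ by halving each interval of $\mathcal T_j$ as evenly as possible; a singleton is its own child. Intervals in $\mathcal T_j$ have between $2^{j-1}$ and $2^j$ points, and $\mathcal T_0$ consists of singletons.

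For $I\in\mathcal T_j$ let $I^+$ be its union with its right neighbour in $\mathcal T_j$, if there is one. Each pair lies in at most two such unions, so
$$\sum_{I\in\mathcal T_j}o(I^+)^2\le16\cdot4^{-j}\sum_{\substack{p<q\in\mathcal P\\q-p<2^{j+1}}}d_{pq}^2.$$
Summing over $j$ for one piece, and over all pieces for one $j$, gives respectively
$$\sum_j\sum_{I\in\mathcal T_j}o(I^+)^2\le C\mathcal E(\mathcal P)\le C,\qquad\sum_{\mathcal P}\sum_{I\in\mathcal T_j}o(I^+)^2\le CK.\tag{4}$$

In every interval $I$ choose $n_I$ to minimise $\sum_{p\in I}d_{n_Ip}^2$. The mean of these squares is then at most $o(I)^2$. Let $I\in\mathcal T_j$, and let $I',I''\subset I^+$ belong to $\mathcal T_j\cup\mathcal T_{j-1}$. Both have at least $|I^+|/8$ points. Averaging the triangle inequality through $p\in I'$ and $q\in I''$ gives
$$d_{n_{I'}n_{I''}}\le24\,o(I^+).\tag{5}$$

*Step 3: phases.* Put $v_{\mathcal P}=g_{n_{\mathcal P}}$. For a child $I'$ of $I$, let $v_{I'}$ be a unit multiple of $g_{n_{I'}}$ with $v_I^*v_{I'}\ge0$. By (5), $\|v_{I'}-v_I\|\le C\,o(I^+)$.

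For unit vectors $v,v',y$ with $v^*v'\ge0$, decomposing $v'$ along $v$ and $v^\perp$ shows
$$|v'^*y-v^*y|\le d(v,v')^2+d(v,v')\,d(v,y).\tag{6}$$
Let $\Delta_j$ be the sum of $|1-v_I^*v_{I'}|$ over neighbouring pairs in $\mathcal T_j$, so that $\Delta_h=0$. Neighbours in $\mathcal T_{j-1}$ have equal or neighbouring parents, and each neighbouring pair of parents occurs exactly once. Applying (6) twice, with (5), gives
$$\Delta_{j-1}\le\Delta_j+C\sum_{I\in\mathcal T_j}o(I^+)^2.$$
Hence $\Delta_0\le C$ by (4).

At the leaves write $g_l=\omega_lv_l$ with $|\omega_l|=1$. Since $0\le1-g_l^*g_{l+1}\le d_{l,l+1}^2$,
$$|\omega_{l+1}-\omega_l|\le d_{l,l+1}^2+|1-v_l^*v_{l+1}|.$$
So $\omega$ has total variation at most $C$ on $\mathcal P$. By Abel summation, $\Sigma_I=\sum_{l\in I}u_l\omega_l^2$ satisfies $|\Sigma_I|\le C\,u[I]$ for every interval $I\subset\mathcal P$.

*Step 4: summation.* With $\hat I$ the parent of $I$, telescoping gives
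$$\sum_{l\in\mathcal P}u_lg_lg_l^\top=\Sigma_{\mathcal P}\,v_{\mathcal P}v_{\mathcal P}^\top+\sum_{j<h}\sum_{I\in\mathcal T_j}\Sigma_I\,\big(v_Iv_I^\top-v_{\hat I}v_{\hat I}^\top\big).$$
Over all pieces, the first terms contribute at most $C(1+KL)\mathsf U_L$.

For fixed $j$, the intervals of all the families $\mathcal T_j$ are disjoint. Each meets at most two dyadic intervals of length $2^j$, and each dyadic interval meets at most four of them. Thus $\sum u[I]^2\le C\mathsf U_j^2$. By Cauchy–Schwarz and the second bound in (4), level $j$ contributes at most $C\sqrt K\,\mathsf U_j$. ∎

**Lemma A.3 (Bessel inequality).** *For all $\xi\in\mathbb C^{E+1}$, we have $\big\|\sum_l\xi_lw^lg_lg_l^\top\big\|_2\le C\log E\,\|\xi\|$.*

*Proof.* The number $g_{l+1}^*g_l=(W_l)_{11}$ does not depend on $w$. Multiplying the $g_l$ by constant phases, which $\xi$ absorbs, makes it nonnegative. Apply Lemmas A.1 and A.2 at each $w$ with $u_l=\xi_lw^l$. The Carleson–Hunt inequality (Carleson, 1966; Hunt, 1968) states that $\|u[I]\|_2^2\le C\sum_{l\in I}|\xi_l|^2$ with an absolute constant. Hence $\|\mathsf U_j\|_2\le C\|\xi\|$ for every $j$. ∎

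By duality, for every $h\in L^2$ and every measurable unit vector $y(w)$,
$$\sum_l\big|\langle h\,w^l(y^\top g_l)^2\rangle\big|^2\le C\log^2E\,\|h\|_2^2.\tag{7}$$

### A.2 Recovering the gates from the state

Let $(p_l,q_l)$ be the first row of $T_l$. Then $p_l(0)=\prod_{k\ge l}(W_k)_{11}$ and $p_0=a$, so no $(W_k)_{11}$ vanishes. Put
$$r=\frac ba,\qquad\gamma_l=\frac{q_l(0)}{p_l(0)}=\frac{(W_l)_{12}}{(W_l)_{11}},\qquad\lambda_l=\frac{\delta p_l(0)}{p_l(0)},\qquad\tau_l=\operatorname{Im}\lambda_l.$$
Note that $\|\gamma\|^2\le\prod(1+|\gamma_l|^2)=|a(0)|^{-2}\le\eta^{-2}$ and $\|\delta r\|_2\le\eta^{-2}\|\delta\psi\|_2$.

**Lemma A.4 (Inversion).** *For every variation of the gates,*
$$\delta\gamma_l+2\gamma_l\lambda_l=\langle w^{l-E}q_l^2\,\delta r\rangle-\overline{\langle w^{l-E}p_l^2\,\delta r\rangle}.\tag{8}$$
*Moreover, $z_l=\delta\gamma_l+2i\gamma_l\tau_l$ satisfies $\|z\|\le C\log E\,\|\delta\psi\|_2$.*

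*Proof.* Fix $l$, drop it from $p$ and $q$, and let $s=w^{l-E}r$. On the circle, the vector $T_l^*(1,r)^\top=Q_le_1/a$ has components
$$\mu=\bar p-sq,\qquad\nu=\bar q+sp.$$
They therefore extend holomorphically to the closed disc, with $\nu(0)=0$. Since $p\mu+q\nu=1$, also $\mu(0)=1/p(0)$. All this persists for nearby gates. Differentiating gives, on the circle,
$$\begin{aligned}p\,\delta\nu-\nu\,\delta p&=p\,\overline{\delta q}-\bar q\,\delta p+p^2\delta s,\\ \mu\,\delta q-q\,\delta\mu&=\bar p\,\delta q-q\,\overline{\delta p}+q^2\delta s,\\ \mu\,\delta p+q\,\delta\nu&=\bar p\,\delta p+q\,\overline{\delta q}+pq\,\delta s.\end{aligned}$$
The left sides are holomorphic, so their averages are their values at $0$. These are $0$, $\delta\gamma_l+2\gamma_l\lambda_l$ and $\lambda_l$. Subtracting the conjugate of the first averaged identity from the second gives (8).

Since $|p|^2+|q|^2=1$, the real part of the third gives $|\operatorname{Re}\lambda_l|=|\operatorname{Re}\langle pq\,\delta s\rangle|\le\|\delta r\|_2$.

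Finally let $y^\top=e_1^\top U$. The second row of $Q_l$ is $w^lg_l^\top\Gamma$, and $T_l=UQ_l^*$. Hence $p_l=y^\top g_l$ and $\bar q_l=w^lg_l^\top\Gamma\bar y$. So (7) applies to $\langle w^{l-E}p_l^2\delta r\rangle$ and to the conjugate of $\langle w^{l-E}q_l^2\delta r\rangle$. The right side of (8) thus has $\ell^2$ norm at most $C\log E\,\|\delta r\|_2$. Subtracting $2\gamma_l\operatorname{Re}\lambda_l$ proves the bound on $z$. ∎

The next lemma is the readout argument of Poppel et al., applied to an arbitrary right-hand side.

**Lemma A.5 (Readout).** *Let $p$ be zero-free, of degree at most $E$, with $\eta\le|p|\le1$ on the circle. For every real trigonometric polynomial $g$ of degree at most $E$ there is exactly one $\delta p$ of degree at most $E$ with $\operatorname{Re}(\bar p\,\delta p)=g$ and $\delta p(0)/p(0)$ real. It satisfies $\|\delta p\|_2\le\sqrt2\,\eta^{-2}\|g\|_2$.*

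*Proof.* Any solution has $\delta p/p=\mathcal H(g/|p|^2)$. This gives the bound and uniqueness. Existence follows because both spaces have real dimension $2E+1$. ∎

**Proof of Theorem 4.1.** By symmetry assume that $a$ is zero-free. The minimum principle gives $|a|\ge\eta=\sqrt{(1-F)/2}$ on the disc. Write $A_0$ as a matrix of the form (1) plus $i\varphi\operatorname{diag}(1,-1)$. The latter only rotates the global phase of $\psi$.

*Upper bounds.* For $A_l$ of the form (1), $Q_l^*A_lQ_l$ is $\xi_lw^lg_lg_l^\top\Gamma$ minus its adjoint. By (3) and Lemma A.3, $\|D_S\|\le C\log E$. Also $|\delta f|\le2|\delta\psi|$ pointwise, so $\|J_S\|\le C\log E$.

*Lower bound for $D_S$.* First take $\varphi=0$. Direct differentiation gives
$$\delta\gamma_l=\xi_l+\gamma_l^2\bar\xi_l,\qquad\lambda_l=-\sum_{k\ge l}\gamma_k\bar\xi_k.\tag{9}$$
With $\tau_{E+1}=0$, it follows that $\tau_l=\tau_{l+1}+\operatorname{Im}(\bar\gamma_l\xi_l)$, and then
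$$z_l=(1+|\gamma_l|^2)\xi_l+2i\gamma_l\tau_{l+1},\qquad\tau_l=\frac{(1-|\gamma_l|^2)\tau_{l+1}+\operatorname{Im}(\bar\gamma_lz_l)}{1+|\gamma_l|^2}.$$
The second identity gives $|\tau_l|\le\|\gamma\|\|z\|$. The first then gives $\|\xi\|\le(1+2\|\gamma\|^2)\|z\|$.

The proof of Lemma A.4 bounds $\|z\|$ by $C\log E\,\|\delta r\|_2$, and $\delta r$ does not depend on $\varphi$. So $\|\xi\|\le C\log E\,\|\delta\psi\|_2$ for every $\varphi$. The relation $\delta a(0)/a(0)=i\varphi-\sum\gamma_k\bar\xi_k$ bounds $|\varphi|$ in the same way.

*Lower bound for $J_S$.* The range of $D_S$ lies in
$$\mathcal A=\{(\delta a,\delta b):\operatorname{Re}(\bar a\,\delta a+\bar b\,\delta b)=0\}.$$
Lemma A.5 shows that $\dim\mathcal A=(4E+4)-(2E+1)=2E+3$. As $D_S$ is injective, its range is $\mathcal A$.

Given $g$, solve $\operatorname{Re}(\bar a\,\delta a)=g/4=-\operatorname{Re}(\bar b\,\delta b)$ by Lemma A.5. If $b^\#$ is the zero-free polynomial, apply the lemma to it, which leaves the real part and the norm unchanged. The solution lies in $\mathcal A$, has norm at most $C\|g\|_2$, and produces $\delta f=g$. Hence $\sigma_{\min}(J_S)\ge c/\log E$.

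*Private fraction.* A least-norm preimage of $\sqrt2\cos Ex$ shows that $\|J_{\rm top}P\|\ge\sigma_{\min}(J_S)$. Further, $c_E=2a_E\overline{a(0)}$, where
$$a(0)=\prod_l(W_l)_{11},\qquad a_E=(W_E)_{12}(W_0)_{21}\prod_{0<l<E}(W_l)_{22}.$$
A variation (1) changes each diagonal entry of $W_l$ by at most $|\gamma_l||\xi_l|$. Hence $\|J_{\rm top}\|\le C(1+\|\gamma\|)\le C$, and $\rho_S\ge c/\log E$. ∎

### A.3 The staircase

In this subsection constants are absolute, and $\|\cdot\|_{\mathbb A}$ is the $\ell^1$ norm of the Fourier coefficients. For $\theta\in\mathbb R^n$ write
$$\Lambda R(-\theta_1)\cdots\Lambda R(-\theta_n)=\begin{pmatrix}\alpha&-w^n\bar\beta\\\beta&w^n\bar\alpha\end{pmatrix}.\tag{10}$$

**Lemma A.6 (Small blocks).** *Every real polynomial $\beta$ with frequencies in $[1,n]$ and $\|\beta\|_{\mathbb A}<1/8$ occurs in (10) for a smooth choice $\theta(\beta)$ with $\|\theta\|_1\le1/4$. For this choice $\|\delta\theta\|\asymp\|\delta\beta\|_2$, the polynomial $\alpha$ is zero-free, and*
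$$\alpha=\exp\mathcal H\big(\tfrac12\log(1-|\beta|^2)\big).\tag{11}$$

*Proof.* The product (10) equals $\Big[\prod_{m=1}^n\exp\Big(\theta_m\begin{pmatrix}0&-w^{-m}\\w^m&0\end{pmatrix}\Big)\Big]\Lambda^n$. Expand in powers of $\theta$. The term of order $k$ is dominated, coefficient by coefficient, by a convolution of $k$ copies of $|\theta|$ or its reflection. Odd orders contribute to $\beta$ and even orders to $\alpha$.

Thus $\beta=\sum\theta_mw^m+\mathcal N(\theta)$. For $\|\theta\|_1\le1/4$, Young's inequality bounds the derivative of $\mathcal N$, on both $\ell^1$ and $\ell^2$, by $\sum_{k=3,5,\dots}k4^{1-k}<1/2$. The contraction principle and the inverse function theorem give $\theta(\beta)$ and the norm equivalence.

Also $|\alpha-1|\le1/15$ on the circle, hence in the disc. So $\alpha$ is zero-free with $\alpha(0)>0$, which implies (11). ∎

**Proof of Proposition 5.1.**

*Step 1: the blocks.* Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. For $1\le k\le M$ let $\chi_k(x)=\chi(M(x-1)-k+1)$ on $[-\pi,\pi]$. These functions have disjoint supports in $[1,2]$. Let $n=2M^2$ and
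$$\beta_k^\circ(x)=t\,w^{n/2}\big(e^{i\vartheta}\chi_k(x)+e^{-i\vartheta}\chi_k(-x)\big).$$
Its Fourier coefficients are real. Let $\beta_k$ be its part with frequencies in $[1,n]$.

Since $|\hat\chi_k(m)|\le CM^{-1}(1+|m|/M)^{-11}$, we have $\|\beta_k^\circ\|_{\mathbb A}\le Ct$ and $\|\beta_k-\beta_k^\circ\|_{\mathbb A}\le CM^{-10}$. The latter also holds for the first derivatives in $t$ and $\vartheta$. Choose $t_0$ so that $Ct_0<1/8$. Let $B_k$ be the block that Lemma A.6 assigns to $\beta_k$, and put $B=B_M\cdots B_1$.

Claim 3 follows from $\|\delta\theta\|^2\asymp\sum_k\|\delta\beta_k\|_2^2$ and $\|\chi_k\|_2^2\asymp1/M$.

*Step 2: an exactly solvable approximation.* Define $\alpha_k^\circ$ from $\beta_k^\circ$ by (11), and $B_k^\circ$ by the right side of (10). The map (11) has bounded first and second derivatives on the ball $\|\beta\|_{\mathbb A}<1/8$, because $\mathcal H$ is bounded on this Banach algebra. So $B_k-B_k^\circ$ and its first parameter derivatives are uniformly $O(M^{-10})$.

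All factors are unitary and have bounded first derivatives. By telescoping, $B$ and $B^\circ=B_M^\circ\cdots B_1^\circ$ agree up to $O(M^{-8})$, together with their first derivatives.

At each $x$, at most one $B_k^\circ$ is non-diagonal. Hence $\mathsf a^\circ=\prod_j\alpha_j^\circ$, and on the support of $\chi_k(x)+\chi_k(-x)$,
$$\mathsf b^\circ=w^{n(M-k)}\,\beta_k^\circ\prod_{j<k}\alpha_j^\circ\prod_{j>k}\overline{\alpha_j^\circ}.\tag{12}$$
There $|\alpha_j^\circ|=1$ for $j\ne k$. Off these supports $\mathsf b^\circ=0$.

The $\alpha_j^\circ$ do not depend on $\vartheta$, so $\partial_\vartheta\mathsf a^\circ=0$ and $\partial_\vartheta\mathsf b^\circ=i\operatorname{sgn}(x)\,\mathsf b^\circ$. This proves claim 2 and $\|\mathsf b\|_\infty\le2t$.

On the circle $\mathsf a=\prod_j\alpha_j+O(M^{-8})$ and $|\mathsf a|^2\ge1-4t^2$. So $\mathsf a$ is zero-free by Rouché's theorem. As $\mathsf a(0)>0$, formula (11) holds for $(\mathsf a,\mathsf b)$. The inequality $|e^z-1|\le|z|$ for $\operatorname{Re}z\le0$ then completes claim 1.

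*Step 3: the logarithm.* Let $\upsilon_j=t\chi_j^2/(1-t^2\chi_j^2)$ and $m_t=\frac M\pi\int\upsilon_j\,dx$. The number $m_t\asymp t$ does not depend on $j$ or $M$. By (11),
$$\partial_t\log\alpha_j^\circ=-\mathcal H\big[\upsilon_j(x)+\upsilon_j(-x)\big].$$
Since $\sum_j\upsilon_j$ is bounded, $\|\partial_t\mathsf a^\circ\|_2\le C$.

Off the support of $u$ we have $\mathcal Hu(x)=\frac i{2\pi}\int u(y)\cot\frac{x-y}2\,dy$. For $x\in\operatorname{supp}\chi_k$ and $y\in\operatorname{supp}\chi_j$ with $j\ne k$, the supports are at least $c|k-j|/M$ apart, so
$$\cot\frac{x-y}2=\frac{2M}{k-j}+O\Big(\frac M{(k-j)^2}+1\Big),\qquad\cot\frac{x+y}2=O(1).$$
Therefore
$$\partial_t\log\alpha_j^\circ(x)=-\frac{i\,m_t}{k-j}+O\Big(\frac1{(k-j)^2}+\frac1M\Big).$$
The factors with $j>k$ are conjugated in (12). So every $j\ne k$ contributes the main term $-im_t/|k-j|$.

Put $\ell=2m_t\log M$. Summing the two harmonic series gives, on $\operatorname{supp}\chi_k$,
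$$|(\partial_t+\ell\partial_\vartheta)\mathsf b^\circ|\le C\Big(1+\log\frac Mk+\log\frac M{M+1-k}\Big).$$
The squares of these bounds have bounded mean over $k$. Negative $x$ follows from $\mathsf b^\circ(-x)=\overline{\mathsf b^\circ(x)}$. Since $(1+\ell)M^{-8}=O(1)$, claim 4 follows. ∎

### A.4 Proof of Theorem 5.3

By enlarging $C$ we may assume that $E$ is large. Take $t=\min(t_0/2,F/5)$, $\vartheta=0$, $M=\lfloor E^{1/4}\rfloor$, and
$$U=R(\pi/4)\,B\,\Lambda^{E-N}.$$
Then $a,b=(\mathsf b\pm\mathsf a)/\sqrt2$ are zero-free by Rouché's theorem. The function $f=2\operatorname{Re}(\bar{\mathsf a}\mathsf b)$ has degree at most $N\le2E^{3/4}$, and $\|f\|_\infty\le4t<F$.

*This realisation.* Let $A^+$ and $A^-$ be the variations along $\partial_t$ and $\partial_t+\ell\partial_\vartheta$. They are real, so they lie in $S$. Proposition 5.1 gives
$$\|A^+\|\le C,\quad\|DA^+\|_2\ge c\log E,\qquad\|A^-\|\ge c\log E,\quad\|DA^-\|_2\le C.$$
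Hence $\kappa(D_S)\le C/\log^2E$. For real variations, $\delta a(0)/a(0)$ and $\delta b(0)/b(0)$ are real, so Lemma A.5 gives $\|JA\|_2\asymp\|DA\|_2$. In particular $\sigma_{\max}(J_S)\ge c\log E$.

Conjugating all gates replaces $f(x)$ by $f(-x)$. At real gates, therefore, real variations produce even functions and purely imaginary variations produce odd ones. So $J$ is block diagonal with respect to orthogonal decompositions. Its block from real variations to even functions is square, of size $E+1$. The vector $A^-$ shows that this block, and hence $J$, has $\sigma_{\min}\le C/\log E$. It follows that $\kappa(J_S)\le C/\log^2E$.

*The other extreme realisations.* The transpose $U^\top$ is a real serial circuit with state $(a,-b^\#)$. Transposition preserves real variations, their norms, $\|\delta\psi\|_2$ and $\delta f$. So $U^\top$ obeys the same three bounds.

Take any extreme realisation of $f$. By symmetry assume that its first amplitude is zero-free. A zero-free polynomial is determined by its modulus on the circle, up to a unit factor. After gauge rotations at the ends, the state therefore equals that of $U$ or of $U^\top$.

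A state with $\psi(0)\ne0$ determines the gates up to gauge. Indeed, $W_Ee_1$ is parallel to $\psi(0)$, which fixes $W_E$ up to a diagonal right factor. The shorter state $\Lambda^{-1}W_E^{-1}\psi$ is again nonzero at $0$, and we continue by induction. So the bounds hold for all extreme realisations.

*Non-extreme realisations.* Since $E/N\ge E^{1/4}/2$, Proposition 5.2 gives $\sigma_{\min}(J)\le C/\log^2E$. The two unit off-diagonal variations of $W_0$ give $\delta f=-4\operatorname{Re}(\zeta w^E\bar a\bar b)$ with $\zeta=1,i$. Their squares add up to $4(1-f^2)$. Hence $\sigma_{\max}(J_S)\ge c$ and $\kappa(J_S)\le C/\log^2E$.

*An open set.* After doubling $C$, the bounds hold for all targets near $f$. Otherwise, by compactness, realisations violating them would converge to a realisation of $f$ violating the original bounds. Here a limit of extreme realisations is extreme, since the lower bound $\sqrt{(1-F)/2}$ on the disc passes to the limit. ∎

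### A.5 Proof of Theorem 5.4

For real $g,g'$ put $u=g/(1-f^2)$, $u'=g'/(1-f^2)$ and
$$\Omega_f(g,g')=\langle u'\,\tilde u\rangle-\langle fu'\,\widetilde{fu}\rangle.$$
For $f\in\mathcal F$, clearly $|\Omega_f(g,g')|\le C\|g\|_2\|g'\|_2$. The form is also bounded in terms of the gates, with no logarithm.

**Lemma A.7 (Pairing).** *If $f\in\mathcal F$ and $a,b$ are zero-free, then $|\Omega_f(JA,JA')|\le C\|A\|\|A'\|$ for all $A,A'\in S$.*

*Proof.* Discard the diagonal parts of $A_0$ and $A_0'$, which do not affect $f$. Write $\delta,\delta'$ for the two variations. By (3),
$$\Xi:=(\delta'U\,U^*)_{12}=\sum_lw^{l-E}\big(\xi_l'p_l^2+\bar\xi_l'q_l^2\big).$$
By (8) and (9),
$$\operatorname{Im}\langle\Xi\,\delta r\rangle=\operatorname{Im}\sum_l\bar\xi_l'(\delta\gamma_l+2\gamma_l\lambda_l)=O(\|A\|\|A'\|).$$

On the other hand $\Xi=\bar b\,\delta'a-a\,\overline{\delta'b}$. The holomorphic functions $\delta a/a$ and $\delta b/b$ have real parts $(1-f)u/2$ and $-(1+f)u/2$, and likewise for $\delta'$. Hence
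$$\Xi\,\delta r=-|b|^2\Big(\frac{\delta'a}a-\overline{\Big(\frac{\delta'b}b\Big)}\Big)\Big(\frac{\delta a}a-\frac{\delta b}b\Big)=-\frac{1-f}2\big(u'-i\widetilde{fu'}+ik'\big)\big(u+i\tilde u+ik\big),$$
where $k=\operatorname{Im}(\delta a/a-\delta b/b)(0)$ and $k'=\operatorname{Im}(\delta'a/a+\delta'b/b)(0)$. Antisymmetry of conjugation gives
$$-2\operatorname{Im}\langle\Xi\,\delta r\rangle=\Omega_f(JA,JA')+k\langle(1-f)u'\rangle+k'\langle(1-f)u\rangle.$$

By (9), $\delta a(0)/a(0)=O(\|A\|)$. The same holds for $\delta b(0)/b(0)$, because $b(0)/a(0)=(W_E)_{21}/(W_E)_{11}$ and both entries have modulus at least $\sqrt{(1-F)/2}$. Finally, $\langle(1-f)u\rangle=2\operatorname{Re}(\delta a(0)/a(0))$. So the last two terms are $O(\|A\|\|A'\|)$. ∎

*Step 1: the circuit.* We will fix $t$ small in terms of $F$, and may then assume that $E$ is large. In Steps 1 and 2 the constants depend on neither $t$ nor $E$. Take $M=\lfloor E^{1/4}\rfloor$, so that $4N<E$, and let $\dot{\mathsf b}=\partial_\vartheta\mathsf b$ at $\vartheta=0$. Both $\mathsf b$ and $\dot{\mathsf b}$ have frequencies in $[1,N]$. Put
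$$\mathsf b_*=w^{E-2N}\,\overline{(1+iw^N)\dot{\mathsf b}}.$$
This polynomial has frequencies in $[1,E-2N-1]$ and modulus at most $4t$. Let $\mathsf a_*$ be its zero-free completion with $\mathsf a_*(0)>0$. As in (11), $\|\mathsf a_*-1\|_2=O(t^2)$.

Choose a serial circuit $V$ with $E-2N-1$ encodings and state $(\mathsf a_*,\mathsf b_*/w)$, and set
$$U=R(\phi)\,B\,B\,\Lambda V,\qquad f_0=\cos2\phi=F/2,\quad f_1=\sin2\phi>0.$$
Write $(\mathsf a',\mathsf b')^\top=BB\Lambda Ve_1$. Uniformly on the circle, $\mathsf a'=\mathsf a^2\mathsf a_*+O(t^2)$ and $\mathsf b'=O(t)$. Since $|\cos\phi|,|\sin\phi|\ge1/2$, Rouché's theorem shows that $a$ and $b$ are zero-free for small $t$. Also
$$f=f_0(1-2|\mathsf b'|^2)+2f_1\operatorname{Re}(\overline{\mathsf a'}\mathsf b')=f_0+O(t)$$
uniformly, so $\|f\|_\infty<F$.

Let $h_0$ and $h_1$ be the derivatives of $f$ with respect to $\vartheta$ in the left and the right copy of $B$, with $V$ held fixed. The functions $f,h_0,h_1$ have degree less than $E$. Multiplying out, and using claims 1 and 2 of Proposition 5.1, gives in $L^2$
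$$f-f_0=2f_1\operatorname{Re}\big((1+w^N)\mathsf b+w^{2N}\mathsf b_*\big)+O(t^2),\qquad h_j=2f_1\operatorname{Re}(w^{jN}\dot{\mathsf b})+O(t^2).$$
In the product of the main terms, only $w^{2N}\mathsf b_*\cdot w^{jN}\dot{\mathsf b}$ reaches frequency $E$. As $\dot{\mathsf b}$ is orthogonal to $w^N\dot{\mathsf b}$,
$$\langle w^{-E}(f-f_0)h_j\rangle=(-i)^jf_1^2\|\dot{\mathsf b}\|_2^2+O(t^3).\tag{13}$$

*Step 2: pairing with the top frequency.* Let $g=\operatorname{Re}(\zeta w^E)$ with $|\zeta|=1$. For a real trigonometric polynomial $v$ of degree less than $E$ we have $\widetilde{vg}=v\tilde g$. Both $1/(1-f^2)$ and $f/(1-f^2)$ are uniformly within $O(t^2)$ of affine functions of $f$. Since $\|h_j\|_2=O(t)$, it follows that
$$\Omega_f(g,h_j)=\Big\langle\frac{h_j\tilde g}{1-f^2}\Big\rangle+O(t^3).$$
Expand $1/(1-f^2)$ at $f_0$, and use $\langle h_j\tilde g\rangle=0$ and (13). This gives
$$\Omega_f(g,h_j)=\frac{2f_0}{f_1^2}\|\dot{\mathsf b}\|_2^2\operatorname{Im}(i^j\zeta)+O(t^3).$$
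We have $\|\dot{\mathsf b}\|_2\ge ct$, and $|\operatorname{Im}(i^j\zeta)|\ge1/\sqrt2$ for one of $j=0,1$. Now fix $t$ small enough in terms of $F$. Then for every $\zeta$ there is a $j$ with $|\Omega_f(g,h_j)|\ge c$.

*Step 3: the cost of a private move.* Let $A\in S$ satisfy $JA=g$. Let $A'$ be the variation along $\partial_t$ in copy $j$. By Proposition 5.1, $\|A'\|\le C$ and $\|JA'+\ell h_j\|_2\le C$. Lemma A.7 gives
$$c\,\ell-C\le|\Omega_f(g,JA')|\le C\|A\|.$$
So $\|A\|\ge c\log E$ for every $\zeta$, which means $\|J_{\rm top}P\|\le C/\log E$.

A unit variation of $W_0$ gives $\delta a=-b^\#$. Since $a_E=0$, it has $|\delta c_E|=2|a(0)b(0)|\ge1-F$. Thus $\|J_{\rm top}\|\ge c$ and $\rho_S\le C/\log E$.

Finally, a small move along this last variation makes $c_E\ne0$. It preserves extremality and $\|f\|_\infty<F$, and $\rho_S$ is continuous because $J_S$ has full rank. ∎

### A.6 Proof of Corollary 5.5

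The admissible $b$ form a convex set, on which $|a|\ge\sqrt{1-F^2}$ in the disc. By Lemma A.5 and the implicit function theorem, $a$ depends smoothly on $b$, with $\|\delta a\|_2\le C\|\delta b\|_2$. Stripping one gate at a time, as in Appendix A.4, shows that $\gamma$ is smooth too.

For these gates $p_l(0)>0$, so $\tau_l=0$ and $z=\delta\gamma$ in Lemma A.4. Hence $\|\delta\gamma\|\le C\log E\,\|\delta b\|_2$. Integration along segments gives the upper bound.

For the lower bound take $U=B\Lambda^{E-N}$, with the parameters of Appendix A.4. Its first amplitude is zero-free, $\|\mathsf b\|_\infty<F$, and the entries of $\gamma$ in the staircase are $-\tan\theta_i$. Along $\partial_t+\ell\partial_\vartheta$ we have $\|\delta\gamma\|\ge\|\delta\theta\|\ge c\log E$ and $\|\delta b\|_2\le C$. For bounded $E$ it suffices that the derivative at $b=0$ is an isometry. ∎
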